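# Learning Coalition Structures from Coalitions That Would Rather Hide

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller learns which bidders collude in order to price against them, so colluders have good reason to mislead her. Existing algorithms for Coalition Structure Learning (CSL) assume that they do not try. We study Strategic CSL, in which coalitions have private values and anticipate how the learned structure will be used. The benchmark is the optimal revenue of a seller who is told the structure. For one item and $n$ independent bidders, we show that the best possible approximation ratio is $(1+o(1))\ln n$. The lower bound allows arbitrary designed games, rewards and fines. The upper bound uses $n\log_2 n+2n$ one-bit observations followed by a second-price auction with personalized reserves, and every coalition strictly prefers to be identified. Without learning, personalized reserves can lose a factor $\Omega(n^{1/3})$. With correlated values, the best ratio lies between $n$ and $n+1$. Finally, the ratio remains $\Theta(\log n)$ in combinatorial auctions with XOS valuations over independent goods, for any number of goods.

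## 1 Introduction

Bidders who appear to compete may be acting together. Xu, Ling, and Fang (2024) introduced *Coalition Structure Learning* (CSL) to uncover such arrangements: a designer presents a series of games and observes whether anyone leaves a default strategy profile. They recover the structure with $n\log_2 n+3n$ games, and name the design of better mechanisms as a purpose of doing so. Their agents treat each game in isolation, and their auctioneer knows the values. The first question they leave open is what happens when the agents understand the algorithm and manipulate it.

The difficulty already appears with two bidders whose values are uniform on $[0,1]$. If the seller finds no coalition, she sets the reserve price $1/2$. If she finds one, she posts the price $1/\sqrt3>1/2$. A coalition therefore wants to pass as two strangers, and it can imitate them perfectly. The seller could pay it to confess, but the payment comes out of her revenue. We ask *how much of the value of knowing the coalition structure survives when the knowledge must come from the coalitions themselves*.

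Formally, the agents $N=\{1,\dots,n\}$, $n\ge2$, are partitioned into an unknown coalition structure $\mathcal S^*$. One item is for sale. The private values $v_i\ge0$ come from a known prior of finite support and are independent unless stated otherwise. A coalition $S$ controls its members, pools their observations and reallocates the item internally. Its value is $V_S=\max_{i\in S}v_i$, with $V_\varnothing=0$. Its utility is the value it obtains minus its members' net payments. As in Xu, Feng, and Fang (2024), it knows its own membership but not how the other agents are grouped.

A **mechanism** is any interactive procedure, to which the seller commits, that ends in an allocation and payments. It may include any designed games, whose payoffs are money paid by the seller. It comes with a strategy $\sigma_S$ for each nonempty $S\subseteq N$. For every structure $\mathcal S$, the profile $(\sigma_S)_{S\in\mathcal S}$ must be a Bayes–Nash equilibrium. It must also be *individually rational* (IR): each coalition has nonnegative expected utility given its values.

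Let $\mathrm{OPT}(\mathcal S)$ be the largest expected revenue of a Bayesian incentive compatible, IR auction designed for the known structure $\mathcal S$. A mechanism has **ratio** $c$ if its expected revenue is at least $\mathrm{OPT}(\mathcal S)/c$ for every $\mathcal S$. *Strategic CSL* is the problem of minimizing this ratio.

Our contributions are as follows. **(1).** On some priors, every mechanism has ratio at least $\ln n-O(\log\log n)$ (Theorem 3.1). **(2).** Our Cyclic Grouping algorithm learns $\mathcal S^*$ from strategic coalitions with asymptotically optimal sample complexity, provided that the subsequent auction does not reward splitting (Theorem 3.2). **(3).** We design such an auction with ratio $\ln n+3$ (Theorem 3.3). **(4).** The ratio becomes polynomial if reserves are set without learning, or if values are correlated (Theorems 3.4 and 3.5). **(5).** The logarithmic guarantee extends to combinatorial auctions (Theorem 4.1).

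| Setting | Lower bound | Upper bound | Section |
|---|---|---|---|
| One item, independent values | $\ln n-O(\log\log n)$ | $\ln n+3$ | 3.1–3.4 |
| The same, reserves without learning | $\Omega(n^{1/3})$ | | 3.5 |
| One item, correlated values (ex post IR) | $n$ | $n+1$ | 3.5 |
| XOS valuations, $k$ items | $\Omega(\log n)$ | $O(\log n)$ | 4 |
| Subadditive valuations, $k$ items | $\Omega(\log n)$ | $O(\log n\log\log k)$ | 4 |

*Table 1: Worst-case ratios, up to an arbitrarily small additive $\varepsilon$.*

## 2 Related Work

Xu, Ling, and Fang (2024) show that CSL needs $n\log_2n-O(n\log\log n)$ one-bit observations, and Xu, Feng, and Fang (2024) reduce the number of rounds by observing one bit per agent. In both papers, a coalition's response depends only on the current game.

The closest work on incentives is by Chen and Micali (2012), who use large fines to make reporting one's coalition a dominant strategy in an efficient auction. We borrow the idea of making false claims of partnership expensive. Their goal is efficiency, which does not require the price discrimination that makes coalitions hide here. The closest work on revenue is by Aggarwal et al. (2022). They obtain constant ratios against unknown partitions of buyers among intermediaries, using posted prices, when values are i.i.d. and $\lambda$-regular with $\lambda<1$. We allow arbitrary non-identical distributions, and our lower bound covers mechanisms that elicit the partition. Che and Kim (2009) and Pavlov (2008) give conditions under which an optimal auction can be made collusion-proof. Our split-proofness condition is a relative of false-name-proofness (Yokoo, Sakurai, and Matsubara 2004).

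We use several known tools: random prices on a logarithmic scale (Goldberg, Hartline, and Wright 2001), the lookahead bound (Ronen 2001), and core–tail and discounting arguments (Li and Yao 2013; Rubinstein and Weinberg 2015). Section 4 also uses the item prices of Feldman, Gravin, and Lucier (2015) and Dütting, Kesselheim, and Lucier (2020), entry fees (Cai and Zhao 2017), and the device of withholding items from bidders who decline a fee (Daskalakis et al. 2022).

## 3 Strategic CSL with a Single Item

We use two standard facts (Myerson 1981; see Elkind 2007 for finite supports).

**Fact 1.** Suppose the types of a single buyer carry nonnegative weights. If each type picks its best option from a common menu of priced lotteries and has nonnegative utility, then the weighted payment is at most $\max_p p\cdot\mathrm{weight}(\text{value}\ge p)$.

**Fact 2.** For independent values, $\mathrm{OPT}(\mathcal S)$ is attained by a deterministic auction of the following form. Each $S$ faces a price $p_S$ that depends only on values outside $S$ and is either a possible value or $\infty$. A winner $S$ has $V_S\ge p_S$ and pays $p_S$. Losers pay nothing.

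We call $\tau$ *log-uniform* on $[a,b]$ if it has density $1/(\tau\ln(b/a))$ there. Integration gives, for every $R\ge0$,

$$\mathbb E\big[\tau\,\mathbb I[\tau\le R]\big]\ \ge\ \frac{\min(R,b)-a}{\ln(b/a)}.\tag{1}$$

### 3.1 Lower Bound of the Ratio

**Theorem 3.1.** *For every large $n$, there are independent value distributions on which every mechanism has ratio at least $\ln n-O(\log\log n)$.*

In the hard instance, each additional member raises a coalition's monopoly price enormously and its monopoly revenue slightly. Set

$$L=\lceil\ln^2n\rceil,\qquad \eta=\frac1L\ln\frac{n}{2L^7},\qquad a_l=L^{-5}e^{-\eta(L-l)}\quad(1\le l\le L).$$

An agent of *level* $l$ has value $H^l$ with probability $a_lH^{-l}$, and value $0$ otherwise. We let $H\to\infty$ with $n$ fixed. In this subsection, $o(1)$ denotes terms that vanish in this limit, uniformly over mechanisms.

A *chain of height $j$* is a coalition with one agent from each of the levels $1,\dots,j$. For a chain $S\in\mathcal S$, let $x_l(\mathcal S,S)$ be its probability of obtaining the item, given that its level-$l$ member is its only member with a positive value. Put $x_0=0$. For $j\ge2$, *detaching* the level-$j$ member into a singleton produces a structure $\mathcal S'$ and a chain $S'$ of height $j-1$.

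**Lemma 3.1.** *The expected payment of a chain $S\in\mathcal S$ of height $j$ is at most*

$$\sum_{l=1}^j a_l\big(x_l(\mathcal S,S)-x_{l-1}(\mathcal S',S')\big)+o(1).$$

Since IR holds only in expectation, the seller could try to deter hiding by fining the detached agent whenever $S'$ bids high. The proof shows that such fines cost more than they recover.

**Proof of Lemma 3.1:** Call a value vector *type $l$* if only its level-$l$ entry is positive. Let $\rho_l$ and $\rho'_l$ be the probabilities of type $l$ for $S$ and $S'$. Both are $(1-o(1))a_lH^{-l}$. Let $\pi_l$ be the expected payment of type $l$ of $S$, and let $u\ge0$ be the utility of the all-zero type of $S$.

The all-zero type contributes $-(1-o(1))u$ to the expected payment. By IR, types with two or more positive values contribute at most $o(1)$, and type $1$ contributes at most $a_1x_1(\mathcal S,S)$. This settles $j=1$.

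Let $j\ge2$, and let $t$ be a value vector of $S'$ with maximum $V(t)$. Consider equilibrium play under $\mathcal S'$ when $S'$ has values $t$ and the detached agent has value $0$. Let $\pi'(t)$ and $\phi(t)$ be their respective expected payments. IR gives $\pi'(t)\le V(t)$ and $\mathbb E_t\phi(t)\le0$.

The other coalitions use the same strategies under $\mathcal S$ and $\mathcal S'$. So any type of $S$ can reproduce this play, paying $\pi'(t)+\phi(t)$ and winning at least as often as $S'$ does. For the all-zero type, this implies $-\phi(t)\le u+V(t)$ for every $t$. If $t$ is type $l-1$, then

$$\rho'_{l-1}\phi(t)\le\sum_{t'\ne t}\Pr[t']\,(-\phi(t'))\le u+\mathbb E V_{S'}\le u+1 .$$

For $2\le l\le j$, type $l$ of $S$ does not gain by reproducing the play of this $t$. Hence

$$\pi_l\le H^l\big(x_l(\mathcal S,S)-x_{l-1}(\mathcal S',S')\big)+H^{l-1}+\frac{u+1}{\rho'_{l-1}} .$$

Multiply by $\rho_l$ and use $\rho_l/\rho'_{l-1}=o(1)$. Type $l$ contributes at most its term in the lemma plus $o(1)(u+1)$. After summing over types, the coefficient of $u$ is $-1+o(1)<0$, so we may drop $u$. ∎

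We now choose a random structure in which one more detachment is almost invisible.

**Proof of Theorem 3.1:** Start with $m_j=\lceil1/a_j\rceil$ chains of each height $j\le L$. They contain at most $L^2\cdot2L^5e^{\eta L}=n$ agents. Any remaining agents are singletons of value $0$.

Let $D=L^2$. A *spare* is a singleton of level at least $2$. A structure has *shape* $s=(s_2,\dots,s_L)\in\{0,\dots,D\}^{L-1}$ if it has $s_j$ spares of level $j$ and all other agents with a level are in chains. With $s_1=s_{L+1}=0$, it has

$$m_j(s)=m_j-s_j+s_{j+1}>0$$

chains of height $j$. Draw $s$ uniformly from $\{0,\dots,D-1\}^{L-1}$, and then draw $\mathcal S$ uniformly among the structures of shape $s$. For these shapes, $|m_j(s)-1/a_j|\le D$.

An informed seller can visit the chains in turn and ask $H^j$ of each chain of height $j$. Thus

$$\mathrm{OPT}(\mathcal S)\ge\sum_jm_j(s)a_j-o(1)\ge L-1.$$

Now fix a mechanism. Let $x_{j,l}(s)$ be the average of $x_l(\mathcal S,S)$ over pairs consisting of a structure of shape $s$ and one of its chains of height $j$. Level-preserving permutations act transitively on these pairs and commute with detaching. Detaching therefore turns a uniform pair into a uniform pair of shape $s+e_j$ and height $j-1$, where $e_j$ is the $j$-th unit vector.

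By IR, the spares together pay at most $LD\cdot L^{-5}\le1/L$. Apply Lemma 3.1 to each chain and replace $m_j(s)$ by $1/a_j$, at a cost of at most $DL^2\cdot L^{-5}=1/L$. Given $s$, the expected revenue is at most

$$\sum_{j=1}^L\sum_{l=1}^je^{-\eta(j-l)}\big(x_{j,l}(s)-x_{j-1,l-1}(s+e_j)\big)+\frac2L+o(1),$$

where terms with second index $0$ are zero.

Put $\bar x_{j,l}=\mathbb E_sx_{j,l}(s)$. The laws of $s$ and $s+e_j$ have total variation distance $1/D$, so $\mathbb E_sx_{j-1,l-1}(s+e_j)\ge\bar x_{j-1,l-1}-1/D$. Group the terms by $d=j-l$. For each $d$ they telescope:

$$\sum_{j=d+1}^L\Big(\bar x_{j,j-d}-\bar x_{j-1,j-1-d}+\frac1D\Big)\le1+\frac1L .$$

Since $\sum_{d\ge0}e^{-\eta d}\le1/\eta+1$, the expected revenue is at most $1/\eta+2$ for large $n$ and $H$. The ratio is therefore at least

$$\frac{L-1}{1/\eta+2}\ \ge\ L\eta-\eta-2L\eta^2=\ln n-O(\log\log n).\qquad∎$$

### 3.2 Partner Testing via Transfer Gadgets

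Our mechanisms first compute a partition of $N$ into *blocks*. They then run a *block auction*, which takes the partition and one sealed report per agent, and returns an allocation and nonnegative payments.

**Definition 3.1.** A block auction is **split-proof** if the following holds for every partition, every block $S$, all values of $S$ and all reports outside $S$. The expected utility of coalition $S$ under truthful reports is nonnegative. Moreover, it cannot be increased by misreporting, by replacing $S$ with several smaller blocks, or by doing both.

Split-proof auctions favor large blocks, so the learning stage must keep strangers from claiming to be partners. We use a high-stakes version of the directed prisoner's dilemma of Xu, Feng, and Fang (2024). Fix $\delta>0$, an upper bound $\bar v$ on coalition values, and $M>\bar v+n\delta$.

**Definition 3.2.** For $T\subseteq N\setminus\{i\}$ and $t\ge1$, the **transfer gadget** $\mathcal T(i,T,t)$ is a game in which only $i$ moves. The default action is to *pass*, which gives everyone $0$. Agent $i$ may instead *pay* some $j\in T$. Then $i$ loses $M$ and $j$ gains $M+\delta2^{-t}$.

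A coalition $S$ is **honest** if each $i\in S$ pays a member of $T\cap S$ whenever one exists, and passes otherwise. Honest agents pass exactly when the default profile is a Nash equilibrium of the gadget. Earlier work assumes such behavior; we must derive it.

### 3.3 The Cyclic Grouping Algorithm

Cyclic Grouping (CG) locates each agent's next partner in cyclic order. Each search is independent of the answers given in the others.

**Algorithm 1: Cyclic Grouping (CG)**

1. For each $i\in N$, in a fixed time slot of its own:
   1. Let $T$ be the list $(i+1,\dots,n,1,\dots,i)$. Let $t\gets1$ and $\mathrm{next}(i)\gets i$.
   2. While $|T|>1$, let $T_\alpha$ be the first $\lfloor|T|/2\rfloor$ entries and present $\mathcal T(i,T_\alpha,t)$. If $i$ passes, delete $T_\alpha$ from $T$; otherwise let $T\gets T_\alpha$. Increase $t$ by one.
   3. Now $T=(j)$. If $j\ne i$, present $\mathcal T(i,\{j\},t)$, and let $\mathrm{next}(i)\gets j$ if $i$ does not pass.
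2. Return the cycles of the map $\mathrm{next}$ as blocks, with all remaining agents as singletons.

Each gadget is shown only to its mover. The transfers and the auction's random choices are disclosed only after all reports are in.

**Theorem 3.2.** *Run CG and then a split-proof auction. For every coalition, honest play with truthful reports is dominant and yields nonnegative utility, and any play containing a dishonest answer is strictly worse. Under honest play, CG returns $\mathcal S^*$, uses at most $n\log_2n+2n$ one-bit observations, and costs the seller at most $n\delta$.*

**Proof of Theorem 3.2:** Each agent plays at most $\lceil\log_2n\rceil+1$ games, whose rewards total less than $\delta$. If $S$ is honest, the search for $i\in S$ finds the first member of $S$ in $i$'s list. So $S$ is a cycle of $\mathrm{next}$, whatever the others do.

Nothing that outsiders observe before acting depends on the play of $S$. We may therefore fix their answers, their reports and the total amount $A$ that $S$ receives from their gadgets. Honest, truthful play gives $S$ at least $A$.

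If $S$ ever pays an outsider, its utility is at most $A+n\delta+\bar v-M<A$.

Otherwise $\mathrm{next}(S)\subseteq S$. Every cycle that meets $S$ then lies inside $S$, and the cycles that avoid $S$ are unchanged. The output is thus the honest output with $S$ possibly split. By split-proofness, $S$ gains nothing in the auction. In each search, the first dishonest answer must be a pass, say at step $t$. It forfeits $\delta2^{-t}$, which exceeds the sum of all later rewards in that search. ∎

The sample complexity matches the counting bound of Xu, Ling, and Fang (2024) to leading order. Unless all values vanish, $\mathrm{OPT}(\mathcal S)>0$ for every $\mathcal S$. A small $\delta$ therefore adds only an arbitrarily small $\varepsilon$ to the ratio of the auction.

### 3.4 Equal-Revenue Reserves

Given reserves $r(S)$, the *block second-price auction* selects the block $S$ with the highest report, breaking ties in a fixed order. Its price is the larger of $r(S)$ and the highest report outside $S$. It buys if its report is at least this price. This is the auction format of Xu, Ling, and Fang (2024), with one serious bid per block.

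**Lemma 3.2.** *If $r(S)\le r(T)$ whenever $T\subseteq S$, the block second-price auction is split-proof.*

**Proof of Lemma 3.2:** Let $y$ be the highest report outside $S$. Truthful play gives $(V_S-\max(r(S),y))^+$. A winning part $T\subseteq S$ pays at least $\max(r(T),y)\ge\max(r(S),y)$. ∎

Monopoly prices violate this condition, as the example in Section 1 shows. Instead, we give all blocks the same revenue target and charge each the *lowest* price that meets it. Let $\Pi$ be the set of possible values, and define

$$G_S(p)=\Pr[V_S\ge p>V_{N\setminus S}],\qquad r_\tau(S)=\min\{p\in\Pi:\ p\,G_S(p)\ge\tau\},$$

with $\min\varnothing=\infty$. Since $G_S(p)$ grows with $S$, the reserves $r_\tau$ satisfy Lemma 3.2. Also put

$$R_S=\max_{p\in\Pi}p\,G_S(p),\qquad B=\max_{p\in\Pi}p\Pr[V_N\ge p].$$

Then $R_S\le B$. Let $\mathrm{SP}$ be the expected second-highest coalition value under $\mathcal S$, which is $0$ if $|\mathcal S|=1$.

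**Lemma 3.3.** $\mathrm{OPT}(\mathcal S)\le\mathrm{SP}+B+\sum_{S\in\mathcal S}R_S$.

**Proof of Lemma 3.3:** Take the auction of Fact 2, and let $E_S$ be the event that $S$ has the highest value after tie-breaking. Any other winner pays at most the second-highest value, so

$$\mathrm{OPT}(\mathcal S)\le\mathrm{SP}+\sum_S\mathbb E\big[p_S\,\mathbb I[V_S\ge p_S,\ E_S]\big].$$

Condition on the values $v_{-S}$ outside $S$. This fixes $p=p_S$, which we may assume finite. Let $\beta=\Pr[V_S\ge p,\ E_S\mid v_{-S}]$, and let $\gamma$ be the unconditional probability that $V_{N\setminus S}$ is at least the number $p$. By independence, $p\beta(1-\gamma)\le p\,G_S(p)\le R_S$. Also $p\gamma\le B$. Hence

$$p\beta=p\beta(1-\gamma)+p\gamma\beta\le R_S+B\Pr[E_S\mid v_{-S}].$$

Take expectations and use $\sum_S\Pr[E_S]=1$. ∎

**Theorem 3.3.** *For all independent value distributions and every $\varepsilon>0$, CG followed by a block second-price auction with random reserves learns $\mathcal S^*$ in dominant strategies and has ratio $\ln n+3+\varepsilon$.*

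**Proof of Theorem 3.3:** Choose among the following reserves with probabilities proportional to $1$, $2$ and $\ln n$:

- zero reserves;
- the common reserve that attains $B$;
- the reserves $r_\tau$, with $\tau$ log-uniform on $[B/n,B]$.

Each choice is split-proof by Lemma 3.2. The first earns $\mathrm{SP}$ and the second at least $B$. In the third, $S$ wins whenever $V_S\ge r_\tau(S)>V_{N\setminus S}$, so it pays at least $\tau$ in expectation if $\tau\le R_S$. By (1), the third earns at least $(\sum_SR_S-B)/\ln n$. The mixture therefore earns at least

$$\frac{\mathrm{SP}+2B+\sum_SR_S-B}{\ln n+3}\ \ge\ \frac{\mathrm{OPT}(\mathcal S^*)}{\ln n+3}.$$

Theorem 3.2 completes the proof. ∎

### 3.5 The Roles of Learning and Independence

Suppose the seller skips the learning stage and draws personalized reserves $(r_i)_{i\in N}$ from a fixed distribution. Each coalition then bids its value through its member with the lowest reserve, and its other members bid zero.

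**Theorem 3.4.** *For $n\ge8$, there are independent value distributions on which every such second-price auction has ratio at least $0.3\lfloor n^{1/3}\rfloor$.*

Learning thus improves the worst-case ratio of this format exponentially, even against strategic coalitions.

For correlated values we follow the usual convention and require *ex post IR*: nonnegative expected utility given all values. The benchmark becomes the best dominant-strategy, ex post IR auction for the known structure.

**Theorem 3.5.** *Let $\varepsilon>0$. For every correlated prior, some dominant-strategy, ex post IR mechanism has ratio $n+1+\varepsilon$. On some correlated prior, every ex post IR mechanism has ratio at least $n-\varepsilon$.*

Both proofs are in Appendix A.

## 4 Strategic CSL with Combinatorial Auctions

Now several goods are for sale, each in one or more identical copies. Let $I$ be the set of all copies, which we call *items*, and let $k=|I|$. Agent $i$ has a signal $t_{ij}$ for each good $j$. All signals are independent and have finite support. The value $v_i(X)$ depends only on which goods appear in $X$ and on $i$'s signals for those goods.

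Each $v_i$ is monotone and subadditive, with $v_i(\varnothing)=0$. It is *XOS* if it is a maximum of nonnegative additive functions. A coalition's value $V_S(X)$ is the best total value from dividing $X$ among its members. The XOS case includes additive and submodular bidders, as well as multi-unit auctions with unit-demand bidders.

**Theorem 4.1.** *CG followed by a suitable block auction learns $\mathcal S^*$ in dominant strategies and has ratio $O(\alpha\log n)$. Here $\alpha=2$ for XOS valuations and $\alpha=4\lceil\log_2\log_2(8k)\rceil$ for subadditive valuations.*

### 4.1 Decomposing the Benchmark

Let $W=V_N(I)$ be the optimal welfare, and let $Z$ be a median of $W$. Neither depends on the coalition structure. Let $w_{ij}$ be $i$'s value for one copy of good $j$, let $w_{Sj}=\max_{i\in S}w_{ij}$, and let $\Pi$ now be the set of possible values of the $w_{ij}$ that exceed $Z$. Define

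$$R_{Sj}=\max_{p\in\Pi}p\Pr[w_{Sj}\ge p],\qquad B=\max_pp\Pr\big[\max_iv_i(I)\ge p\big],$$

where an empty maximum is $0$.

Call a pair $(i,j)$ **large** if $w_{ij}>Z$. With probability at least $1/2$, no pair is large. By independence, $\sum_{i,j}\Pr[(i,j)\text{ is large}]\le\ln2$.

**Lemma 4.1.** $\mathrm{OPT}(\mathcal S)\le2B+2\sum_{S\in\mathcal S}\sum_jR_{Sj}+6Z$.

To collect the last term, assume $Z>0$. For each value profile, fix a welfare-maximizing partition $(O_i)_{i\in N}$ of $I$. Define $g(X)=(Z/W)\sum_iv_i(X\cap O_i)$ if $W\ge Z$, and $g=0$ otherwise. Then $g$ is subadditive, $g\le Z$, and $\mathbb E g(I)\ge Z/2$. For item prices $p$, write $p(X)$ for the total price of $X$.

**Lemma 4.2.** *There are nonnegative item prices $p$ and a random set $X$, determined by the value profile and independent coins, such that for every fixed $T\subseteq I$,*

$$p(T)+\mathbb E\big[g(X\setminus T)-p(X\setminus T)\big]\ge\frac Z{2\alpha}.$$

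Lemma 4.2 applies the pricing arguments of Feldman, Gravin, and Lucier (2015) and Dütting, Kesselheim, and Lucier (2020) to $g$. Both lemmas are proved in Appendix A.

### 4.2 Three Split-Proof Auctions

The seller picks one of the following auctions uniformly at random. Each visits the blocks in order of their smallest members. A *demand bundle* is a set of available items maximizing reported value minus item prices, with ties broken toward the higher price.

- **Bundle.** Offer all of $I$ at the price that attains $B$.
- **Tail.** Draw $\theta$ log-uniform on $[1/(2n),1]$. Block $S$ buys a demand bundle, paying $r_j(S)=\min\{p\in\Pi:p\Pr[w_{Sj}\ge p]\ge\theta R_{Nj}\}$ for each copy of good $j$.
- **Core.** Let $\tau=0$ with probability $1/2$; otherwise draw $\tau$ log-uniform on $[Z/(4\alpha n),Z]$. Block $S$ reserves a demand bundle $Y$ at the prices of Lemma 4.2, with surplus $u_S=V_S(Y)-p(Y)$. If $u_S\ge\tau$, it receives $Y$ and pays $p(Y)+\tau$. Otherwise it pays nothing and $Y$ is discarded. If $Z=0$, this auction sells nothing.

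**Proof of Theorem 4.1:** *Split-proofness.* The items available when the first part of $S$ is visited do not depend on how $S$ splits or reports. An intact, truthful $S$ gets the better of nothing and its best available bundle, counting the fee. If the parts of $S$ together receive a nonempty set, they pay at least what the intact block would pay for that set. This holds because $r_j(T)\ge r_j(S)$ for $T\subseteq S$, and all other charges are the same for every block. So Theorem 3.2 applies.

*Bundle.* This auction earns at least $B$.

*Tail.* Fix $\theta$. Consider the event that $w_{Sj}\ge r_j(S)$ and no pair outside $S\times\{j\}$ is large. Its probability is at least $\frac12\Pr[w_{Sj}\ge r_j(S)]$, and these events are disjoint for different $(S,j)$. All prices exceed $Z$. On this event, subadditivity therefore implies that no other block buys anything and that $S$ buys no other good. So $S$ buys a copy of $j$.

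The pair $(S,j)$ thus contributes at least $\theta R_{Nj}/2$ whenever $\theta R_{Nj}\le R_{Sj}$. We have $R_{Sj}\le R_{Nj}\le\sum_SR_{Sj}$, the latter by a union bound. By (1), the revenue is at least

$$\sum_j\frac{\sum_SR_{Sj}-R_{Nj}/2}{2\ln(2n)}\ \ge\ \frac{\sum_{S,j}R_{Sj}}{4\ln(2n)}.$$

*Core.* The reserved bundles do not depend on $\tau$. Let $T(v)$ be their union on the profile $v$, and let $v'$ be an independent copy of $v$. For a block $S$, construct $g$, $X$ and $O_S=\bigcup_{i\in S}O_i$ from $(v_S,v'_{-S})$, and put

$$Y=(X\cap O_S)\setminus T(v'_S,v_{-S}).$$

The blocks before $S$ behave identically on $v$ and on $(v'_S,v_{-S})$, so $Y$ is available to $S$ on $v$. Since $g(Y)\le\min(V_S(Y),Z)$, we get $\min(u_S,Z)\ge g(Y)-p(Y)$.

For every $S$, the two hybrid profiles are independent draws from the prior. Both $g$ and $p$ are additive across the sets $O_S$. Taking expectations, summing over $S$ and applying Lemma 4.2 gives

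$$\mathbb E\,p(T(v))+\sum_S\mathbb E\min(u_S,Z)\ge\frac Z{2\alpha}.$$

When $\tau=0$, the revenue is the first term. Otherwise, by (1), the fees bring at least $\big(\sum_S\mathbb E\min(u_S,Z)-Z/(4\alpha)\big)/\ln(4\alpha n)$. Core therefore earns at least $Z/(8\alpha\ln(4\alpha n))$.

If $\alpha\le n$, each term of Lemma 4.1 is at most $O(\alpha\log n)$ times the revenue of one of the three auctions. If $\alpha>n$, use $W\le n\max_iv_i(I)$ to get $Z\le2nB\le2\alpha B$, and the same conclusion follows. ∎

Theorem 3.1 is the case $k=1$, so the XOS bound is tight up to a constant factor.

## 5 Conclusion and Discussion

Coalitions that foresee the use of their answers can still be identified with about $n\log_2n$ games, provided that the seller commits to prices under which exposure never hurts them. This costs a factor $(1+o(1))\ln n$ of revenue in the worst case, and no system of games, rewards or fines does better.

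The results assume a known prior, a single sale and coalitions that know only their own membership. CG also needs enforceable transfers larger than the values, although they nearly cancel within honest coalitions. The hard single-item distributions are irregular. Open directions include (i) removing the factor $\log\log k$ for subadditive valuations, (ii) learning when agents have limited budgets, and (iii) replacing the known prior with samples.

## Appendix A: Missing Proofs in Sections 3 and 4

### A.1 Proof of Theorem 3.4

Let $m=\lfloor n^{1/3}\rfloor$. Take $m^2$ levels with $m$ agents each, and let any other agents be singletons of value $0$. A level-$l$ agent has value $H^l$ with probability $H^{-l}$, and value $0$ otherwise. Again $o(1)$ refers to $H\to\infty$.

Form $m$ labeled coalitions, possibly empty, by treating the levels independently. With probability $1/m$, a level joins one uniformly random coalition in its entirety. Otherwise its agents are spread over the coalitions by a uniformly random bijection.

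A coalition owns some whole level $l$ with probability $1-(1-m^{-2})^{m^2}\ge1-1/e$. The price $H^l$ then earns at least $m-o(1)$ from it. Sequential offers give $\mathbb E\,\mathrm{OPT}\ge(1-1/e)m^2-o(1)$.

Fix the reserves. The expected second-highest value is $o(1)$, so the revenue is at most $\sum_Sr_S\Pr[V_S\ge r_S]+o(1)$, where $r_S=\min_{i\in S}r_i$. Let $l(S)$ be the least level with $H^{l(S)}\ge r_S$. If there is none, the term of $S$ is zero. Otherwise it is at most the number of members of $S$ on level $l(S)$, plus $o(1)$.

Fix a coalition label $S$ and a level $l$. Let $E_l$ be the event that $S$ owns the whole level. Let $F_l$ be the event that the level is spread and $S$ receives a designated agent whose reserve is lowest on that level. Their probabilities are $m^{-2}$ and $(m-1)m^{-2}$. Given the other levels, both events lead to the same $r_S$. Therefore

$$\sum_l\Pr[E_l,\ l(S)=l]=\frac1{m-1}\sum_l\Pr[F_l,\ l(S)=l]\le\frac1{m-1}.$$

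So $S$ has at most two members on level $l(S)$ in expectation. The expected revenue is at most $2m+o(1)$ for every reserve vector, and hence for every distribution of reserves. Finally, $(1-1/e)/2>0.3$. ∎

### A.2 Proof of Theorem 3.5

*Upper bound.* Define $E_S$ as in Lemma 3.3, and let $p_S(v_{-S})$ maximize $p\Pr[V_S\ge p,\ E_S\mid v_{-S}]$. Set it to $0$ for reports outside the support. Let $\Lambda_S$ be the expectation of this maximum.

In a benchmark auction, ex post IR bounds the total payments of non-highest coalitions by $\mathrm{SP}$. Given $v_{-S}$, apply Fact 1 to the types of $S$ for which $E_S$ holds. This gives Ronen's bound $\mathrm{OPT}\le\mathrm{SP}+\sum_S\Lambda_S$.

Draw $z$ uniformly from $\{0,\dots,n\}$ and run the block second-price auction. Use reserve $\infty$ for blocks smaller than $z$, reserve $p_S$ (evaluated at the outside reports) for blocks of size $z$, and reserve $0$ for larger blocks.

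This auction is split-proof. A block's reserve does not depend on its own reports, proper parts of a block of size at most $z$ cannot win, and larger blocks already pay only the highest outside report. The choice $z=0$ earns $\mathrm{SP}$, and $z=|S|$ earns at least $\Lambda_S$ from $S$. Theorem 3.2 gives ratio $n+1+\varepsilon$.

*Lower bound.* Take a complete $K$-ary tree of depth $n-1$, with $K$ large. Number its nodes $1,2,\dots$ so that each node comes after its descendants, and let $h(w)=K^{\text{number of }w}$. The state is node $w$ with probability $K^{-\mathrm{depth}(w)/2}/h(w)$. With the remaining probability, all values are zero.

In state $w$, agent $n$ has value $h(w)$. Agent $d\le n-1$ has a value in $(0,1/K]$ that identifies the depth-$d$ node on the path from the root to $w$. If $w$ has depth less than $d$, this value is $0$.

For $0\le d\le n-1$, let $\mathcal S_d$ consist of the singletons $1,\dots,d$ and the coalition $S_d=\{d+1,\dots,n\}$. An informed seller reads the depth-$d$ node $u$ from agent $d$, or takes the root if $d=0$, and asks $h(u)$ of $S_d$. Hence $\mathrm{OPT}(\mathcal S_d)\ge K^{d/2}$.

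Fix a mechanism and consider its revenue under $\mathcal S_d$. By IR, the singletons pay at most $n/K$, the all-zero state brings at most $0$, and states of depth less than $d$ bring at most $nK^{(d-1)/2}$ from $S_d$.

The coalition $S_d$ knows the state. Throughout the subtree of a depth-$d$ node $u$, the outsiders' values are constant, so $S_d$ faces a fixed menu. By Fact 1, the proper descendants of $u$ bring at most $2K^{-(d+1)/2}$. Over all $u$, this totals $2K^{(d-1)/2}$.

It remains to consider the states $u$ of depth $d$. Let $x_d(u)$ be the probability that $S_d$ wins in state $u$, let $\bar x_d$ be its average over these states, and put $\bar x_n=0$. For a child $c$ of $u$, the coalition $S_d$ can imitate $\{d+1\}$ and $S_{d+1}$ in state $c$. It then wins with probability at least $x_{d+1}(c)$. By ex post IR, it pays at most $h(c)+1/K\le2h(u)/K$. Its equilibrium payment in state $u$ is therefore at most

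$$h(u)\big(x_d(u)-x_{d+1}(c)+2/K\big).$$

For a leaf $u$, IR bounds the payment by $h(u)x_d(u)$. Averaging over $u$ and $c$ shows that the revenue under $\mathcal S_d$ is at most

$$K^{d/2}\big(\bar x_d-\bar x_{d+1}+O(n/\sqrt K)\big).$$

The $n$ differences sum to at most $1$, so one of them is at most $1/n$. Let $K\to\infty$. ∎

### A.3 Proof of Lemma 4.1

*Small pairs.* For a set $E$ of pairs, let $C(E)$ be the optimal welfare when $i$ may receive good $j$ only if $(i,j)$ lies in $E$ and is not large. The function $C$ is monotone, subadditive and at most $W$. It is at most $Z$ on singletons, and $C(E)$ depends only on the signals in $E$.

Scan the pairs in a fixed order, cutting them into consecutive groups. Close a group as soon as its $C$-value exceeds $Z$. A closed group has value at most $2Z$, and the final open group has value at most $Z$. At the start and after each closing, the unscanned signals are independent of the past. So another closing occurs with probability at most $\Pr[W>Z]\le1/2$, and the expected number of closings is at most one. Writing $C^*$ for the value of $C$ on all pairs, we get $\mathbb EC^*\le3Z$.

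*Large pairs.* If $S$ has a large pair, call its largest one $(i,j)$ its *favorite*, breaking ties in a fixed order, and let $f_S(X)=w_{ij}\,\mathbb I[X\text{ contains good }j]$. Otherwise let $f_S=0$. In both cases $f_S\le V_S$.

Let $Q$ be the sum of $w_{ij}$ over large pairs that are not favorites. A large pair of value $w$ is counted only if another pair has value at least $w$. By independence, this has probability at most $B/w$. Hence $\mathbb EQ\le B\sum_{i,j}\Pr[(i,j)\text{ is large}]\le B$. By subadditivity, every allocation $(X_S)_{S\in\mathcal S}$ satisfies

$$\sum_S\big(V_S(X_S)-f_S(X_S)\big)\le C^*+Q.\tag{2}$$

*Discounting.* In an optimal auction, each type of $S$ receives an interim lottery $x$ over bundles and makes an expected payment $\pi$. Offer a buyer with valuation $f_S$ all these lotteries at half price, together with the empty bundle for free. Suppose this buyer picks $x'$ at price $\pi'/2$. Extending valuations linearly to lotteries, the buyer's choice and the incentive and IR constraints of $S$ give

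$$f_S(x')-\frac{\pi'}2\ge f_S(x)-\frac\pi2,\qquad V_S(x)-\pi\ge V_S(x')-\pi'\ge f_S(x')-\pi'.$$

Together these imply $\pi\le\pi'+2(V_S(x)-f_S(x))$.

Apply Fact 1 separately to the types whose favorite good is $j$, and note that types with $f_S=0$ pay at most zero. This gives $\mathbb E\pi'/2\le\sum_jR_{Sj}$. Summing over $S$ and using (2),

$$\mathrm{OPT}(\mathcal S)\le2\sum_{S,j}R_{Sj}+2(3Z+B).\qquad∎$$

### A.4 Proof of Lemma 4.2

*XOS valuations.* Here $g$ is XOS, so there is a nonnegative additive $a\le g$ with $a(I)=g(I)$. Take $X=I$ and $p=\mathbb Ea/2$. The left side is at least

$$p(T)+2p(I\setminus T)-p(I\setminus T)=p(I)\ge Z/4.$$

*Subadditive valuations.* Let $F(q)$ be the maximum of $\mathbb Eg(X)$ over random sets $X$ that may depend on the profile and contain each item with overall probability at most $q$. By linear programming duality, there is $y\ge0$ with

$$F(q^2)=q^2y(I)+U,\qquad U=\mathbb E\max_Y\big(g(Y)-y(Y)\big).$$

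Let $X$ attain $F(q)$, and put $p=qy$. Then $\mathbb Ep(X)\le q^2y(I)$ and

$$\mathbb Eg(X\cap T)\le\mathbb Ey(X\cap T)+U\le p(T)+U.$$

Since $g(X\setminus T)\ge g(X)-g(X\cap T)$, the left side of the lemma is at least $F(q)-F(q^2)$.

Let $\ell=\alpha/4$ and $q_s=2^{-2^s}$. Taking $X=I$ with probability $1/2$ shows that $F(q_0)\ge Z/4$. A union bound gives $F(q_\ell)\le kq_\ell Z\le Z/8$. As $q_{s+1}=q_s^2$, some $s<\ell$ satisfies $F(q_s)-F(q_s^2)\ge Z/(8\ell)=Z/(2\alpha)$. ∎
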